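# From regression models to regression games

Claude

*Autonomous unpublished manuscript*

**Abstract** The game theoretic case for the Shapley decomposition of explained variance presupposes that the importance of a regressor is determined by the fits of the submodels. We derive this premise. We consider linear regression models in which each player holds an arbitrary finite group of regressors. An evaluation method may be any function of the covariance matrix that is unaffected by linear recoding within the groups. Suppose that the shares sum to the explained variance, that a player without regressors gets nothing, and that shares add up when uncorrelated models are merged. Suppose also that a player does not lose by obtaining more regressors, or by exchanging hers for regressors that predict perfectly. We prove that these requirements characterize the random order values of the regression game. If players with the same regressors are also treated equally, only the Shapley value remains. None of the axioms mentions the fit of a submodel, and no continuity is assumed.

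**Keywords** Regression game · Shapley value · Random order value · Relative importance · Linear regression model

## 1 Introduction

How should the variance explained by a linear regression be divided among the regressors? A widely used answer has two steps. First, replace the model by its *regression game*, the list of the variances explained by all of its submodels. Second, take the Shapley (1953) value of this game.

Pintér (2011) justified the second step. Allowing a player to be a group of regressors, he showed that the axioms of Young (1985) single out the Shapley value on the class of regression games. The first step is part of his definition of a solution, and it is a strong assumption. Models with different correlations can generate the same game, and several standard measures of importance are computed directly from the covariance matrix (Pratt, 1987; Genizi, 1993; Johnson, 2000). Verdinelli and Wasserman (2023, Section 4.1) begin their critique of the Shapley axioms at exactly this point: "it is not clear why the axioms should refer to all submodels".

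This paper justifies the first step. We keep Pintér's domain, so a player may hold any finite number of regressors, but we let the evaluation depend on the whole covariance structure of the model. Our requirements are the following.

1. The shares sum to the explained variance.
2. A player with no regressors gets zero.
3. When two mutually uncorrelated models are merged, the shares add up.
4. A player's share does not fall if she receives further regressors, or if her regressors are replaced by ones that reproduce the explained variable exactly.

*The first main result* (Theorem 1) is that every method with these properties is a linear function of the regression game. All other information in the covariance matrix must be discarded. *The second main result* (Theorem 2) identifies the methods. They are the averages of the sequential increments of fit, taken over a fixed probability distribution on the orders of the players. If identical groups get equal shares, the method is the Shapley value.

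Each axiom is needed, and so is each half of the fourth. We also prove two variants. Theorem 3 uses only nonsingular covariance matrices; it assumes continuity and an approximate form of the second half of requirement 4. Theorem 4 drops requirement 1 and strengthens the condition on perfect predictors. It yields the nonnegative combinations of marginal contributions, among them the leave-one-out increment of fit.

Our conclusions apply in particular to models with one regressor per player. The axioms, however, are imposed on groups of all finite sizes, and the proofs use this.

The decomposition itself goes back to Lindeman et al. (1980) and Chevan and Sutherland (1991). It was connected with the Shapley value by Stufken (1992) and Lipovetsky and Conklin (2001); see Grömping (2007) for a survey. The axiomatic treatments of Feldman (2007), Pintér (2011) and Huettner and Sunder (2012) all work with the fits of submodels. Pratt (1987) argues axiomatically without them, but reaches a different measure, which can be negative.

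Three other works are close to ours. Weber (1988) characterized random order values among the linear solutions of games, and we use his argument once Theorem 1 is available. Friedman and Moulin (1999) obtained the Shapley–Shubik method among cost sharing methods that may depend on an entire cost function. Their result is similar in spirit, but it rests on a dummy axiom and on additivity over a linear space of functions, which regression models do not form. Finally, requirement 4 is monotonicity in a linear version of the reveal-or-refine order of Brooks et al. (2024).

Section 2 introduces the axioms and derives the regression game. Section 3 turns to the Shapley value, the independence of the axioms and the two variants.

## 2 Regression games

Notation: $N$ is a fixed non-empty finite set of players and $n=|N|$. We write $S\cup i$ and $S\setminus i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. A game is a function $v$ on the subsets of $N$ with $v(\emptyset)=0$, and $v_i'(S)=v(S\cup i)-v(S)$.

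Random variables are centered and have finite variance. We regard them as vectors, with the covariance as inner product. A *space* is a finite dimensional real inner product space, and $\mathrm{pr}_W$ is the orthogonal projection onto a subspace $W$. For symmetric operators, $F\le G$ means that $G-F$ is positive semidefinite. If $G\ge0$, then $\langle y,Gx\rangle^2\le\langle x,Gx\rangle\langle y,Gy\rangle$; in particular $\langle x,Gx\rangle=0$ implies $Gx=0$.

**Definition 1** A *design* in a space $H$ is a family $V=(V_i)_{i\in N}$ of subspaces of $H$. A *model* is a pair $(\eta,V)$ with $\eta\in H$. For $S\subseteq N$ let $V_S=\sum_{i\in S}V_i$ and $P_S=P_S(V)=\mathrm{pr}_{V_S}$, and put $P_i=P_{\{i\}}$. The *regression game* of the model is
$$v(S)=\operatorname{var}(\eta)-\min_{\xi\in V_S}\operatorname{var}(\eta-\xi)=\langle\eta,P_S\eta\rangle .$$

Here $\eta$ is the explained variable, and $V_i$ is the span of the regressors of player $i$. We write $V[i:W]$ for the design in which $V_i$ is replaced by the subspace $W\subseteq H$, and $V^{-i}=V[i:\{0\}]$.

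If $V$ and $V'$ are designs in $H$ and $H'$, then $V\oplus V'=(V_i\oplus V_i')_{i\in N}$ is a design in the orthogonal sum $H\oplus H'$. The model $(\eta\oplus\eta',V\oplus V')$ merges two uncorrelated models: the explained variables are added, and every player keeps her regressors from both. Its game is the sum of the two games. This is the operation used in Lemma 2 of Pintér (2011).

**Definition 2** An *evaluation method* $\psi$ assigns a vector $\psi(\eta,V)\in\mathbb R^N$ to every model, in such a way that $\psi(J\eta,JV)=\psi(\eta,V)$ for every linear isometry $J$ of $H$ into a space $H'$.

Thus a method is any function of the joint covariance matrix that does not depend on which spanning set represents a group. For a single regressor this means that its unit of measurement is irrelevant.

**Definition 3** We consider the following axioms, each required for all models and all players.

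- Pareto optimality (*PO*): $\sum_{i\in N}\psi_i(\eta,V)=\|P_N\eta\|^2$.
- No regressors, no share (*NR*): $\psi_i(\eta,V)=0$ if $V_i=\{0\}$.
- Additivity (*AD*): $\psi(\eta\oplus\eta',V\oplus V')=\psi(\eta,V)+\psi(\eta',V')$.
- Monotonicity in the regressors (*M1*): $\psi_i(\eta,V)\le\psi_i(\eta,V[i:W])$ if $V_i\subseteq W$.
- Optimality of a perfect predictor (*M2*): $\psi_i(\eta,V)\le\psi_i(\eta,V[i:W])$ if $\eta\in W$.
- Equal treatment (*ETP*): $\psi_i(\eta,V)=\psi_j(\eta,V)$ if $V_i=V_j$.

Given *PO*, *NR* and *M1*, axiom *AD* follows from the weaker demand that a player's share in a merged model be *some* function of her shares in the two parts. Indeed, shares are nonnegative by *NR* and *M1*. Any $s,t\ge0$ are her shares in models where nobody else has regressors, and merging these models gives her $s+t$.

Axioms *M1* and *M2* together say that a player should not lose by switching to regressors that are at least as useful in every possible company. This is shown by the following linear analogue of the theorem of Brooks et al. (2024).

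**Lemma 1** *Let $\eta\in H$ and let $W,W'$ be subspaces of $H$. Then $\|\mathrm{pr}_{W+Z}\,\eta\|\le\|\mathrm{pr}_{W'+Z}\,\eta\|$ for all subspaces $Z\subseteq H$ if and only if $W\subseteq W'$ or $\eta\in W'$.*

*Proof* Sufficiency is clear. Suppose that $\eta\notin W'$ and $\xi\in W\setminus W'$. If $\eta-t\xi\in W'$ for some $t$, take this $t$; otherwise take $t=1$. For $Z=\mathbb R(\eta-t\xi)$ we have $\eta\in W+Z$ and $\eta\notin W'+Z$. ∎

The next example shows that a well-behaved method need not be a function of the game.

*Example 1* Let $n=2$ and $g(t)=t/(2-t^2)$. Define $\psi$ by
$$\psi_1+\psi_2=v(N),\qquad \psi_1-\psi_2=\langle\eta,g(P_1-P_2)\eta\rangle .$$
The function $g$ is odd and $g(1)=1$, so *PO*, *NR*, *AD* and *ETP* hold. Since $2g(t)=(\sqrt2-t)^{-1}-(\sqrt2+t)^{-1}$, and inversion reverses the order of positive definite operators, *M1* holds too.

Let the players hold single regressors $\xi_1,\xi_2$ of unit variance and correlation $\rho\in(0,1)$, and let $\eta=\xi_1$. On their span $(P_1-P_2)^2=(1-\rho^2)I$, so $\psi_1-\psi_2=(1-\rho^2)/(1+\rho^2)$. Now give $\xi_2$ to player 1 as well. The game is unchanged, but $\psi_1-\psi_2$ becomes $1-\rho^2$.

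Axiom *M2* compares a model only with models in which one player predicts perfectly. Nevertheless it rules out all such methods, on all models.

**Theorem 1** *Let the evaluation method $\psi$ satisfy PO, NR, AD, M1 and M2. Then there are real numbers $p_i(S)$, not depending on the model, such that for every model, with regression game $v$,*
$$\psi_i(\eta,V)=\sum_{S\subseteq N\setminus i}p_i(S)\,v_i'(S),\qquad i\in N. \tag{1}$$

The proof takes six lemmata. The first represents by an operator $D_i$ the amount that player $i$ would gain from becoming a perfect predictor.

**Lemma 2** *Let the component $\psi_i$ satisfy NR, AD, M1 and M2. Then there are symmetric operators $D_i(V)$ such that*

(a) *$\psi_i(\eta,V)=\langle\eta,(D_i(V^{-i})-D_i(V))\eta\rangle$;*

(b) *$D_i(V)\ge0$, and $D_i(V)x=0$ for $x\in V_i$;*

(c) *$D_i(V[i:W])\le D_i(V)$ if $V_i\subseteq W$;*

(d) *$D_i(V\oplus V')=D_i(V)\oplus D_i(V')$, and $D_i(JV)=JD_i(V)J^{-1}$ for every bijective linear isometry $J$.*

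*Under the assumptions of Theorem 1 we also have $D_i(V)\le I$ and*
$$\sum_{i\in N}D_i(V)=\sum_{i\in N}D_i(V^{-i})-P_N . \tag{2}$$

*Proof* Fix $V$ and put $f(x)=\psi_i(x,V)$. By *NR* and *M1* we have $f\ge0$. By *M2* with $W=\{0\}$ we have $f(0)=0$. The map
$$x\oplus y\mapsto(x\cos\theta+y\sin\theta)\oplus(x\sin\theta-y\cos\theta)$$
is an isometry that preserves $V\oplus V$. Hence *AD* gives
$$f(x)+f(y)=f(x\cos\theta+y\sin\theta)+f(x\sin\theta-y\cos\theta).$$
Taking $y=0$ shows that $f(tx)\le f(x)$ for $|t|\le1$, and that $f(x)=2f(x/\sqrt2)$. Taking $\theta=\pi/4$ then gives
$$f(x+y)+f(x-y)=2f(x)+2f(y).$$

By the polarization argument of Jordan and von Neumann (1935), $B(x,y)=\frac14(f(x+y)-f(x-y))$ is symmetric and additive in each variable, and $B(x,x)=f(x)$. The inequalities $f(x+y)\le2f(x)+2f(y)$ and $f(tx)\le f(x)$, applied to expansions in a basis, show that $f$ is bounded near $0$. So $B$ is bilinear. Therefore $\psi_i(\eta,V)=\langle\eta,M_i(V)\eta\rangle$ for a unique symmetric $M_i(V)\ge0$.

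Put $D_i(V)=M_i(V[i:H])-M_i(V)$. Then (a) follows from *NR*, while (c) and $D_i(V)\ge0$ follow from *M1*. For $x\in V_i$, axiom *M2* gives $\langle x,D_i(V)x\rangle\le0$, which completes (b). Part (d) follows from *AD* and Definition 2.

Under *PO* we have $\sum_iM_i(V)=P_N$. This gives (2), and also $D_i(V)\le M_i(V[i:H])\le I$. ∎

For the rest of this section $\psi$ is as in Theorem 1. The plan is as follows. Besides the game, a method can read from a model all the numbers $\langle\eta,P_{k_1}\cdots P_{k_l}\eta\rangle$. We remove this extra dependence by a downward induction on the set of players that occur in such a product. Equation (2) controls a sum of the operators $D_i$, and monotonicity will let us pass from the sum to its terms.

**Definition 4** Let $X\subseteq N$. The *$X$-tests* are the identity $I$, the projections $P_S$ for $S\subseteq N$, and the products $P_{k_1}\cdots P_{k_l}$ in which at least one member of $X$ does not occur. We write $T(V)$ for the value of the test $T$ in the design $V$.

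Vectors $x,y$ are *$X$-separated* in $V$ if $\langle x,T(V)y\rangle=0$ for every $X$-test $T$. Player $i$ *respects* $X$ if $\langle x,D_i(V)y\rangle=0$ for every design $V$ and all $x,y$ that are $X$-separated in $V$.

The adjoint of an $X$-test is an $X$-test, so separation is symmetric. The only $\emptyset$-tests are $I$ and the $P_S$.

We repeatedly use the following *doubling argument*. If
$$\langle x,T(V)y\rangle=\langle x',T(V')y'\rangle\quad\text{for all $X$-tests }T,$$
then $x\oplus x'$ and $y\oplus(-y')$ are $X$-separated in $V\oplus V'$. Moreover, by Lemma 2(d),
$$\langle x\oplus x',D_i(V\oplus V')(y\oplus(-y'))\rangle=\langle x,D_i(V)y\rangle-\langle x',D_i(V')y'\rangle .$$
So a vanishing statement for separated vectors yields an equality between two designs.

**Lemma 3** *Let $V'$ arise from $V$ by adding vectors to some of the subspaces $V_k$, where every added vector is $X$-separated from $x$ in $V$. Then $T(V')x=T(V)x$ for every $X$-test $T$.*

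*Proof* Suppose that both $u$ and $P_S(V)u$ are orthogonal to all the added vectors. Then $u-P_S(V)u\perp V'_S$, so $P_S(V')u=P_S(V)u$. With $u=x$ this proves the claim for the tests $P_S$.

For a product $P_{k_1}\cdots P_{k_l}$, use induction on $l$ with $S=\{k_1\}$ and $u=P_{k_2}(V)\cdots P_{k_l}(V)x$. The shorter product is also an $X$-test, so the same observation applies. ∎

**Lemma 4** *If $i\in X$ and $i$ respects $X$, then $i$ respects $X\setminus i$.*

*Proof* Let $x,y$ be $(X\setminus i)$-separated in $V$, and put $V'=V[i:V_i+\mathbb Ry]$. By Lemma 3, $T(V')x=T(V)x$ for all $(X\setminus i)$-tests. Every other $X$-test is a product in which $i$ does not occur, so it has the same value in $V$ and $V'$. The doubling argument and Lemma 2(b) give
$$\langle y,D_i(V)x\rangle=\langle y,D_i(V')x\rangle=0 . \qquad ∎$$

**Lemma 5** *Suppose that every player outside $X$ respects $X$. If $x,y$ are $X$-separated in $V$, then $\sum_{i\in X}\langle x,D_i(V)y\rangle=0$.*

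*Proof* We evaluate (2) on the pair $x,y$ and show that all other terms vanish. First, $\langle x,P_Ny\rangle=0$.

Let $j\notin X$. The value of an $X$-test in $V^{-j}$ is either zero or the value of an $X$-test in $V$. So $x,y$ are also $X$-separated in $V^{-j}$, and both terms of player $j$ vanish.

Let $i\in X$. Let $K$ be the smallest subspace that contains $y$ and is invariant under all $P_k$ with $k\ne i$. Separation gives $x\in K^\perp$. By invariance, $V^{-i}$ is the orthogonal sum of a design in $K$ and a design in $K^\perp$. Hence $\langle x,D_i(V^{-i})y\rangle=0$ by Lemma 2(d). ∎

Next we split a variable among several players so that together they recover it, while any proper subset of them learns almost nothing. This is an approximate form of additive secret sharing. Vectors of this kind are used to approximate unanimity games in Lemma 7 of Pintér (2011).

**Lemma 6** *Let $A$ be a non-empty finite set and $0<\delta<1$. There are a space $E$, unit vectors $e$ and $b_k$, and vectors $a_k$ $(k\in A)$ in $E$ such that*
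$$\sum_{k\in A}a_k=e,\qquad\langle a_k,b_i\rangle=0\ \ (k\ne i),\qquad\langle e,b_i\rangle^2\ge1-\delta .$$

*Proof* Take a unit vector $e\in\mathbb R^A$ and a basis $(b_k)$ of unit vectors sufficiently close to $e$. Let $(b_k^*)$ be the dual basis, and put $a_k=\langle e,b_k\rangle b_k^*$. ∎

The following lemma is the main step.

**Lemma 7** *If every player outside $X$ respects $X$, then so does every player in $X$.*

*Proof* For $A\subseteq X$ put $C_A(V)=\bigcap_{k\in X\setminus A}V_k$, where $C_X(V)=H$. We prove the following statement by induction on $|A|$.

$(*_A)$ In every design $V$, if $x\in C_A(V)$ and $y$ is $X$-separated from $x$, then $\langle x,D_i(V)y\rangle=0$ for all $i\in X$.

The lemma is $(*_X)$. For $i\in X\setminus A$ the statement holds by Lemma 2(b); in particular $(*_\emptyset)$ holds. Let $A\ne\emptyset$, and assume $(*_{A\setminus k})$ for all $k\in A$.

*Step 1: both $x$ and $y$ lie in $C_A(V)$.* Fix $\delta\in(0,1)$ and take $E,e,a_k,b_k$ from Lemma 6. In $H\otimes E$ define a design $U$ by
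$$U_k=\begin{cases}V_k\otimes E+\mathbb R(y\otimes a_k),&k\in A,\\ V_k\otimes E,&k\notin A.\end{cases}$$
For $i\in A$ define a symmetric operator $F_i\ge0$ on $H$ by
$$\langle h,F_ih'\rangle=\langle h\otimes e,D_i(U)(h'\otimes e)\rangle .$$
We establish three properties of these operators.

First, let $U^i=U[i:V_i\otimes E]$. All the vectors $y\otimes a_k$ with $k\ne i$ lie in $H\otimes b_i^\perp$. Hence $U^i$ is the orthogonal sum of a copy of $V$ in $H\otimes b_i$ and a design in $H\otimes b_i^\perp$. By Lemma 2(c),(d) and the bound $D_i\le I$,
$$\langle h,F_ih\rangle\le\langle h\otimes e,D_i(U^i)(h\otimes e)\rangle\le\langle e,b_i\rangle^2\langle h,D_i(V)h\rangle+(1-\langle e,b_i\rangle^2)\|h\|^2 .$$
Therefore the operators $G_i=D_i(V)+\delta I-F_i$ satisfy
$$0\le G_i\le2I,\qquad i\in A. \tag{3}$$

Second, in the design $(V_k\otimes E)_{k\in N}$ a test $T$ has the value $T(V)\otimes I$. So in that design every $y\otimes a_k$ is $X$-separated from $x\otimes e$. Lemma 3 gives
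$$T(U)(x\otimes e)=(T(V)x)\otimes e\quad\text{for all $X$-tests }T. \tag{4}$$
In particular $\langle x\otimes e,T(U)(x\otimes e)\rangle=\langle x,T(V)x\rangle$. By the doubling argument and Lemma 5,
$$\sum_{i\in X}\langle x\otimes e,D_i(U)(x\otimes e)\rangle=\sum_{i\in X}\langle x,D_i(V)x\rangle .$$
The terms with $i\in X\setminus A$ vanish on both sides, because $x\in V_i$. Thus
$$\sum_{i\in A}\langle x,G_ix\rangle=|A|\,\delta\,\|x\|^2 . \tag{5}$$

Third, (4) shows that $y\otimes a_k$ is $X$-separated from $x\otimes e$ in $U$. Also $y\otimes a_k\in C_{A\setminus k}(U)$, because this vector lies in $U_k$ and $y\in C_A(V)$. By $(*_{A\setminus k})$,
$$\langle y\otimes a_k,D_i(U)(x\otimes e)\rangle=0 .$$
Summing over $k\in A$ gives $\langle y,F_ix\rangle=0$.

Since also $\langle y,x\rangle=0$, we conclude from (3) and (5) that, for $i\in A$,
$$\langle y,D_i(V)x\rangle^2=\langle y,G_ix\rangle^2\le\langle y,G_iy\rangle\langle x,G_ix\rangle\le2|A|\,\delta\,\|x\|^2\|y\|^2 .$$
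The left side does not depend on $\delta$, so it is zero.

*Step 2: $x\in C_A(V)$, and $y$ is any vector $X$-separated from $x$.* Let $i\in A$ and $V'=V[i:V_i+\mathbb Ry]$. By Lemma 3, $\langle x,T(V')x\rangle=\langle x,T(V)x\rangle$ for all $X$-tests. So $x\oplus x$ and $x\oplus(-x)$ are $X$-separated in $V\oplus V'$, and both lie in $C_A(V\oplus V')$. Step 1, applied in this design, gives
$$\langle x,D_i(V)x\rangle=\langle x,D_i(V')x\rangle .$$
As $D_i(V)-D_i(V')\ge0$, it follows that $D_i(V)x=D_i(V')x$. This vector is orthogonal to $y\in V_i'$ by Lemma 2(b). This proves $(*_A)$. ∎

*Proof (of Theorem 1)* We show by downward induction on $|X|$ that every player respects every $X\subseteq N$. If $j\notin X$, then $j$ respects $X\cup j$ by the induction hypothesis, and hence respects $X$ by Lemma 4. (For $X=N$ there is no such $j$.) Lemma 7 then covers the players in $X$. In particular, every player respects $\emptyset$.

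Fix $i$, and consider the set of all vectors
$$\big(\langle x,y\rangle,\ (\langle x,P_S(V)y\rangle)_{S\subseteq N},\ \langle x,D_i(V)y\rangle\big),$$
where $V$ is any design and $x,y$ are any vectors of its space. This set is closed under scalar multiplication. Orthogonal sums show that it is closed under addition, so it is a linear space.

Since $i$ respects $\emptyset$, the last coordinate vanishes on this space whenever all the others do. It is therefore a linear function of the others. That is, there are constants $c$ and $c(S)$ such that
$$D_i(V)=cI+\sum_{S\subseteq N}c(S)P_S(V)$$
for every design. Since $P_S(V^{-i})=P_{S\setminus i}(V)$, Lemma 2(a) gives (1) with $p_i(S)=-c(S\cup i)$. ∎

## 3 The Shapley value

We now determine which coefficients can occur in (1).

**Definition 5** A method is a *random order value* if there is a probability distribution on the orders of $N$, not depending on the model, such that (1) holds with $p_i(S)$ equal to the probability that $S$ is the set of predecessors of $i$. The uniform distribution gives the *Shapley value*
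$$\phi_i(v)=\sum_{S\subseteq N\setminus i}\frac{|S|!\,(n-|S|-1)!}{n!}\,v_i'(S).$$

**Theorem 2** *An evaluation method satisfies PO, NR, AD, M1 and M2 if and only if it is a random order value. It satisfies these axioms and ETP if and only if it assigns to every model the Shapley value of its regression game.*

The proof needs one more lemma.

**Lemma 8** *If $\sum_{S\subseteq N\setminus i}p(S)v_i'(S)\ge0$ for every regression game $v$, then all $p(S)\ge0$.*

*Proof* Fix $S\subseteq N\setminus i$ and apply Lemma 6 to $A=S\cup i$. Let $\eta=e$, let $V_k=\mathbb Ra_k$ for $k\in A$, and let $V_k=E$ for $k\notin A$.

The coalition $A$, and every coalition not contained in $A$, has worth $1$. A proper subset of $A$ has worth at most $\delta$, because its regressors are orthogonal to some $b_k$. So as $\delta\to0$, $v_i'(S)$ tends to $1$ and all other marginal contributions of $i$ tend to $0$. The sum therefore tends to $p(S)$. ∎

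*Proof (of Theorem 2)* Random order values clearly satisfy *PO*, *NR* and *AD*. The changes in *M1* and *M2* do not affect the coalitions without $i$, and do not lower the worth of the others, so these axioms hold too. The Shapley value also satisfies *ETP*.

Conversely, let $\psi$ satisfy the first five axioms. By Theorem 1 and Lemma 8, it has the form (1) with $p_i(S)\ge0$.

For non-empty $R\subseteq N$, consider the model in $H=\mathbb R$ with $\eta=1$, $V_k=\mathbb R$ for $k\in R$, and $V_k=\{0\}$ otherwise. In its game $\bar u_R$, a coalition has worth $1$ if it meets $R$ and worth $0$ otherwise. These games are the duals of the unanimity games, so they form a basis of the space of all games. Consequently the linear identity
$$\sum_{i\in N}\sum_{S\subseteq N\setminus i}p_i(S)v_i'(S)=v(N)$$
holds for all games.

From here we follow Weber (1988). For $S\ne N$ put $q(S)=\sum_{j\notin S}p_j(S)$. The game $\bar u_N$ gives $q(\emptyset)=1$. Comparing the coefficients of $v(S)$ gives
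$$q(S)=\sum_{i\in S}p_i(S\setminus i),\qquad\emptyset\ne S\ne N .$$
Build a random order as follows. When the players already placed form the set $S$, place $j\notin S$ next with probability $p_j(S)/q(S)$, or arbitrarily if $q(S)=0$. By induction on $|S|$, the set $S$ is reached with probability $q(S)$. Hence it is the set of predecessors of $j$ with probability $p_j(S)$, and $\psi$ is a random order value.

Finally, suppose that *ETP* holds. In the model generating $\bar u_R$, axioms *PO*, *NR* and *ETP* give $1/|R|$ to each member of $R$ and zero to the others. So the linear map (1) agrees with $\phi$ on a basis. ∎

*Example 2* None of the six axioms can be omitted from the characterization of the Shapley value. Each of the following methods satisfies the other five and differs from $\phi$ (we assume $n\ge2$).

- Without *PO*: $\psi_i=v(\{i\})$.
- Without *NR*: $\psi_i=v(N)/n$.
- Without *AD*: $\psi_i=v(N)v(\{i\})/\sum_kv(\{k\})$. If the denominator is zero, then $v(N)=0$, and we put $\psi=0$.
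- Without *ETP*: the marginal contributions along one fixed order.
- Without *M2*: Example 1, for $n=2$.
- Without *M1*: for $n=3$, the method $\psi=\phi+\frac16(h,-h,0)$, where
$$h=\langle u,(P_1P_2P_1-P_2P_1P_2)u\rangle,\qquad u=P_3(I-P_{\{1,2\}})\eta .$$

In the last method $h$ is additive, and it vanishes if some $V_k$ is zero or if two of the $V_k$ coincide. This gives *PO*, *NR*, *AD* and *ETP*. Moreover $|h|\le\|\eta\|^2-v(\{1,2\})$. If player 1 or 2 becomes a perfect predictor, then $h$ becomes zero and her Shapley value rises by at least one sixth of this bound. So *M2* holds.

To see that $h$ is not always zero, take $\xi_1,\xi_2$ as in Example 1, a unit vector $\eta$ orthogonal to both, and $V_3=\mathbb R(\eta+\xi_1)$. Then $h=\rho^2(1-\rho^2)/4$.

Our proofs use exact collinearity and perfect prediction, which a statistician may wish to exclude. Call a model *regular* if $\eta\ne0$ and the sum $\mathbb R\eta+\sum_iV_i$ is direct. Equivalently, $\eta$ together with bases of the groups has a nonsingular covariance matrix. For a method defined on regular models only, consider the following axioms.

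- *CO*: for fixed group sizes, $\psi$ is a continuous function of this covariance matrix.
- *M2′*: for every $\varepsilon>0$ there is $\delta>0$ such that $\psi_i(\eta,V)\le\psi_i(\eta,V[i:W])+\varepsilon\|\eta\|^2$ whenever both models are regular and $\|\mathrm{pr}_W\eta\|^2\ge(1-\delta)\|\eta\|^2$.
- Anonymity: relabelling the players relabels their shares.

**Theorem 3** *An evaluation method on the regular models satisfies PO, NR, AD, M1, M2′ and CO on these models if and only if it is a random order value. It is moreover anonymous if and only if it is the Shapley value.*

*Proof* Random order values satisfy *CO*, and they satisfy *M2′* with $\delta=\varepsilon$. The Shapley value is anonymous. For the converse we extend $\psi$ to all models. Note that $0\le\psi_i\le\|\eta\|^2$ by *NR*, *M1* and *PO*.

Let $V$ be a design in $H$. Enlarge $H$ by $n$ mutually orthogonal copies $J_iH$, $i\in N$, orthogonal to $H$. For $t>0$ put
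$$V_i^t=\{x+tJ_ix:x\in V_i\}.$$
This adds uncorrelated measurement errors to the groups, and $(\eta,V^t)$ is regular for every non-zero $\eta\in H$. Fix a free ultrafilter on the positive integers. Let $\bar\psi(\eta,V)$ be the limit along it of the bounded sequence $\psi(\eta,V^{1/m})$, and put $\bar\psi(0,V)=0$.

Then $\bar\psi$ is an evaluation method, and it inherits *NR* and *M1*. By *CO* it agrees with $\psi$ on regular models. It satisfies *PO*, because
$$\operatorname{dist}(\eta,V_N^t)^2=\min_{x_i\in V_i}\Big(\big\|\eta-\textstyle\sum_ix_i\big\|^2+t^2\sum_i\|x_i\|^2\Big)\longrightarrow\operatorname{dist}(\eta,V_N)^2\quad(t\to0).$$
If $\eta\in W$, then in $(V[i:W])^t$ player $i$ holds $\eta+tJ_i\eta$, which explains the fraction $1/(1+t^2)$ of the variance. So *M2′* gives *M2* for $\bar\psi$.

The designs $(V\oplus V')^t$ and $V^t\oplus V'^t$ are isometric. This gives *AD* when both explained variables are non-zero, and *AD* is trivial when both are zero. Suppose that $\eta\ne0$ and $\eta'=0$. We may assume that $H'$ contains a vector $\zeta\ne0$. Let $s\to0$ in
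$$\psi(\eta\oplus s\zeta,V^t\oplus V'^t)=\psi(\eta,V^t)+\psi(s\zeta,V'^t).$$
By *CO* and the bound on the shares, $\psi(\eta\oplus0,V^t\oplus V'^t)=\psi(\eta,V^t)$. So *AD* holds in this case too.

By Theorem 2, $\bar\psi$ is a random order value. If $\psi$ is anonymous, then so is $\bar\psi$. It then satisfies *ETP* and is the Shapley value. ∎

Verdinelli and Wasserman (2023) also question *PO*. The game can be derived without it, provided that the surplus regressors of a perfect predictor are irrelevant to the other players as well.

**Theorem 4** *Fix $i\in N$. Let $\psi_i$ be a real function on all models, invariant as in Definition 2. Then $\psi_i$ has the form (1) with nonnegative coefficients if and only if it satisfies NR, AD, M1 and the following saturation axiom:*

*(SA) for every $k\in N$, if $\eta\in V_k$, then enlarging $V_k$ does not change $\psi_i(\eta,V)$.*

*Proof* The enlargement in *SA* does not change the game, so necessity is clear. For sufficiency, note that *M1* and *SA* imply *M2*. Let $D=D_i$ be given by Lemma 2.

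We choose numbers $c(S)$, $i\in S\subseteq N$, such that
$$\tilde D(V)=\sum_{S\ni i}c(S)(I-P_S(V))$$
equals $D(V)$ for all designs in $\mathbb R$. Such a design is determined by the set $B$ of players without regressors. Both operators vanish if $i\notin B$. Otherwise $\tilde D(V)=\sum_{i\in S\subseteq B}c(S)$, so Möbius inversion determines the $c(S)$. We prove $D=\tilde D$ by induction on $n$.

Let $k\ne i$; for $n=1$ this part is void. The function $\psi_i(\eta,V[k:H])=\psi_i(\eta,V[k:\mathbb R\eta])$ satisfies the hypotheses for the player set $N\setminus k$. By induction, $D(V[k:H])$ equals
$$D^k(V)=\sum_{i\in S\subseteq N\setminus k}c(S)(I-P_S(V)).$$
By *SA*, in every design the quadratic forms of $D(V)$ and $D^k(V)$ agree on $V_k$.

Now let $x\in H$ and $t>0$. Adjoin a unit vector $z\perp H$, and form $V'$ by adding $z$ to $V_k$ and $x-tz$ to $V_i$. Both $D(V')$ and $D^k(V')$ annihilate $x-tz$. Using Lemma 2(c),(d) for the first step, we get
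$$\langle x,D(V)x\rangle\ge\langle x,D(V')x\rangle=t^2\langle z,D(V')z\rangle=t^2\langle z,D^k(V')z\rangle=\langle x,D^k(V')x\rangle .$$
If $i\in S\subseteq N\setminus k$ and $r=\operatorname{dist}(x,V_S)^2$, then $\operatorname{dist}(x,V_S')^2=rt^2/(r+t^2)$. Letting $t\to\infty$ therefore gives $D(V)\ge D^k(V)$. Since the two forms agree on $V_k$,
$$D(V)x=D^k(V)x=\tilde D(V)x\qquad\text{for }x\in V_k .$$

Both $D(V)$ and $\tilde D(V)$ vanish on $V_i$, so they agree on $V_N$. The design $V$ is the orthogonal sum of its restriction to $V_N$ and of one dimensional designs without regressors. So they agree on $V_N^\perp$ too, and $D=\tilde D$. Lemma 2(a) now gives (1), and Lemma 8 gives the signs. ∎

In conclusion, for linear models with groups of arbitrary finite size, the passage from a model to its regression game need not be assumed. Anyone who accepts the axioms of Definition 3 must evaluate the regressors through the fits of all submodels, and must weight those fits as the Shapley value does.
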